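\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[comma]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\bb}{\overline\beta}
\newcommand{\Yb}{\overline Y}
\newcommand{\ub}{\overline u}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title{\Large Social Interactions Models with Fixed Effects:\\ A Short Proof of Asymptotic Normality and Bootstrap Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of Lin, Shi, and Zheng (2026). In a logit model of social interactions with many group fixed effects, the nested pseudo likelihood estimator of the slopes is asymptotically normal with a bias, and the parametric bootstrap reproduces this distribution and removes the bias. We replace each fixed effect by the group's average choice probability, whose estimator is exactly a sample mean. One Taylor expansion in that mean then serves both the estimator and its bootstrap version. The proof uses only textbook tools and needs fewer assumptions than the original. It also corrects the bias formula, whose printed form we refute by an example.

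\bigskip
\noindent{\bf Keywords:} Bootstrap, Incidental Parameters, Nested Pseudo Likelihood, Social Interactions

\medskip
\noindent{\bf JEL Classifications:} C23, C35, C57.
\end{abstract}

\section{Introduction}

Data on peer effects in binary decisions often come from many separate groups, such as schools, each with its own friendship network and its own unobserved characteristics. Giving every group an intercept controls for these characteristics. When the number of groups is comparable to their size, however, estimating the intercepts biases the slopes by an amount comparable to the standard error \citep{NS48,HN04}.

\citet*{LSZ26}, henceforth LSZ, study this problem for the nested pseudo likelihood (NPL) estimator. Their main result, Theorem 1, has three parts: the estimator is asymptotically normal around a biased center, subtracting the bootstrap median removes the bias, and the bootstrap distribution is consistent. Their argument starts from the uniform consistency of group-by-group estimators. It then derives a stochastic expansion of every estimated intercept and inserts it into a third-order expansion of the score. For the bootstrap it appeals to the general theory of \citet{HJ24}.

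A change of variables makes these steps unnecessary. The NPL equation for an intercept says that the average fitted probability in the group equals the observed share of ones. We therefore use the average probability as the group's parameter. Its estimator is the observed share, whatever the slopes and the network may be. What remains is an equation of fixed dimension whose terms are smooth functions of sample means, and a fourth-moment bound controls its Taylor expansion. All bounds are uniform in the data-generating parameter, so the same calculation covers the bootstrap.

This paper makes two contributions. The first is a self-contained proof of all three parts of the theorem. It uses the contraction principle, the implicit function theorem, Taylor's formula, Markov's inequality, and the Lindeberg central limit theorem. It includes the existence and consistency of the pooled estimator, and it needs only one of the five invertibility and isolation conditions of LSZ.

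The second is a correction. The theorem cannot be proved with its constants exactly as printed: the bias formula omits terms of leading order, and the sandwich variance lacks a transpose. We prove it with the correct constants and give an example in which the printed ones fail. The estimator and the bootstrap procedure are not affected by these corrections.

\subsection{Related literature}

Our change of variables comes from the panel logit model without interactions. There, the sum of a unit's choice probabilities is the nuisance parameter that is orthogonal to the slopes in the sense of \citet{CR87}; see \citet{L00} and \citet{A03}. We show that it remains a valid coordinate in a network equilibrium, for either sign of the peer effect, and that it solves the NPL equations for the intercepts exactly. \citet{HN04} and \citet{F09} derive the bias in panels without interactions. \citet{V26} uses bias expansions in sample proportions in a different model of social interactions.

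Proving bootstrap validity through convergence along parameter sequences is a standard device; see \citet{B97}. The parametric bootstrap for fixed effects models is studied by \citet{KS16}, \citet{HJ24}, and \citet*{XMDB26}. The last two papers rest on asymptotic expansions that hold uniformly near the true parameter. All three concern maximum likelihood, whereas the NPL equations hold beliefs fixed when differentiating and are not the likelihood equations of the model. We do not use their results.

The model goes back to \citet{BD01}. The NPL estimator is due to \citet{AM07}, and \citet{LX17} apply it to network games. Like \citet{AM07} and \citet{Q26}, we choose among NPL fixed points by their pseudo likelihood. Our treatment of existence and selection follows the classical arguments of \citet{F77} and \citet{W49}.

Section \ref{sec:model} sets out the model and the procedures. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:main} and \ref{app:lemmas} contain the proofs.

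\section{Social Interactions Models}\label{sec:model}

There are $G$ groups of $n$ individuals. Write $[n]=\{1,\dots,n\}$. Group $g$ has a covariate matrix $X_g$ with rows $X_{ig}'$ and a row-normalized friendship matrix $W_g$. The entries of $W_g$ are nonnegative, and each row sums to one, or to zero for an individual without friends. We condition on all $X_g$ and $W_g$ throughout.

The common slope is $\theta=(\bb,\beta')'$, where $\bb$ is the peer effect, and $\mu_g$ is the fixed effect. Let $\Lambda(x)=1/(1+e^{-x})$ act on vectors entry by entry. The conditional choice probabilities (CCPs) $P_g=P_g(\mu_g,\theta)$ solve
\begin{equation}\label{eq:equilibrium}
P_g=\Lambda(\eta_g),\qquad \eta_g=\bb W_gP_g+X_g\beta+\mu_g\one .
\end{equation}
For $|\bb|<4$ this system is a contraction and has a unique solution. The choices $Y_{ig}$ are independent Bernoulli variables with means $P_{ig0}=P_{ig}(\mu_{g0},\theta_0)$. Let $Y_g$ be the vector of choices in group $g$ and $\Yb_g$ their average.

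\subsection{Nested Pseudo Likelihood with Fixed Effects}

The NPL algorithm alternates between two steps. It fits a logit with group intercepts and regressors $z_g=[W_gP_g,\ X_g]$, and it updates $P_g$ by \eqref{eq:equilibrium}. Since the logit criterion is convex, its interior fixed points are the solutions of
\begin{equation}\label{eq:npl}
\one'(Y_g-P_g)=0\quad(g\in[G]),\qquad \sum_{g}z_g'(Y_g-P_g)=0,\qquad P_g=P_g(\mu_g,\theta).
\end{equation}
These are the equations (A.5)--(A.7) by which LSZ characterize their estimator. We call a solution with $\theta$ in the parameter space $\Theta$ an \emph{NPL root}. The estimator $(\widehat\mu_1,\dots,\widehat\mu_G,\widehat\theta)$ is a root with the largest pseudo likelihood, and is an arbitrary parameter value if there is no root.

LSZ instead start the algorithm from consistent estimates and take the resulting root to be consistent. Theorem \ref{thm:main} covers every consistent choice of root. Like theirs, our analysis concerns solutions of \eqref{eq:npl}. Convergence of the iteration is a separate question \citep{PS10,KS12}.

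\subsection{Parametric Bootstrap}

Given the data, draw $J$ independent samples from the model at $(\widehat\mu_1,\dots,\widehat\mu_G,\widehat\theta)$ and compute their NPL estimates $\widehat\theta^b$, $b\in[J]$. For a vector $a$, let $Q_a^*$ be the empirical quantile function of $\{a'(\widehat\theta^b-\widehat\theta)\}_{b\in[J]}$. The debiased estimate of $a'\theta_0$ and its confidence interval are
\begin{equation}\label{eq:boot}
a'\widehat\theta-Q_a^*(1/2),\qquad
\big[a'\widehat\theta-Q_a^*(1-\alpha/2),\ a'\widehat\theta-Q_a^*(\alpha/2)\big].
\end{equation}
Debiasing each coordinate gives the vector $\widehat\theta^*$.

\section{Large Sample Theory}\label{sec:theory}

We let $n\to\infty$ with $G/n\to c\in[0,\infty)$ and $J\to\infty$. This includes fixed $G$. The letter $C$ denotes positive constants that do not depend on $i$, $g$, or $n$, and w.p.a.1 means with probability approaching one.

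\begin{assumption}\label{as:basic}
\begin{enumerate}[label=(\roman*),font=\upshape]
\item $\max_{i,g}\|X_{ig}\|\le C$.
\item $\Theta$ is a compact subset of $\{\theta:|\bb|<4\}$ with $\theta_0$ in its interior, and $P_{ig0}\in[2\kappa,1-2\kappa]$ for a constant $\kappa>0$.
\item The column sums of every $W_g$ are at most $C$.
\end{enumerate}
\end{assumption}

These conditions correspond to parts (i)--(iii) and (v) of Assumption 1 in LSZ, except that we allow $\bb_0=0$. LSZ impose $|\bb|<4$ at the true value. We place $\Theta$ in that range so that the equilibrium is always well defined, which loses nothing for a consistent estimator.

\subsection{Average Choice Probabilities as Parameters}

\begin{proposition}\label{prop:mean}
Let Assumption \ref{as:basic}(i) hold.
\begin{enumerate}[label=(\alph*),font=\upshape]
\item For each $m\in(0,1)$ and each $\theta$ with $|\bb|<4$, exactly one $\mu=\mu_g(m,\theta)$ satisfies $n^{-1}\one'P_g(\mu,\theta)=m$.
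\item Write $p_g(m,\theta)$, $\eta_g(m,\theta)$, and $z_g(m,\theta)$ for the resulting CCPs, indices, and regressors. Their entries and $\mu_g$ are smooth. On each compact subset of the domain, these functions and their derivatives of any given order are bounded uniformly in $i$, $g$, and $n$.
\end{enumerate}
\end{proposition}

We can thus index the model by $\gamma=(m_1,\dots,m_G,\theta)$, with true value $\gamma_0$ and norm $\|\gamma\|=\max_g|m_g|+\|\theta\|$. The first $G$ equations in \eqref{eq:npl} become
\[
\widehat m_g=\Yb_g .
\]
When all $\Yb_g$ lie in $(0,1)$, the NPL roots are therefore the zeros of
\begin{equation}\label{eq:S}
S(\theta)=\frac1{nG}\sum_g z_g(\Yb_g,\theta)'\{Y_g-p_g(\Yb_g,\theta)\}.
\end{equation}

\subsection{Inference on the Common Slopes}

Let dots denote derivatives in $m$, and let $\partial_\theta$ denote the Jacobian in $\theta$ at fixed $m$. Evaluating all functions at $(m_g,\theta)$, put
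\[
v_{ig}=p_{ig}(1-p_{ig}),\qquad \overline v_g=n^{-1}\one'v_g,\qquad
\widetilde z_g=z_g-n^{-1}\one\dot p_g'z_g,
\]
and define
\begin{gather}
H_n(\gamma)=\frac1{nG}\sum_g z_g'\,\partial_\theta p_g,\qquad
\Omega_n(\gamma)=\frac1{nG}\sum_g\widetilde z_g'\operatorname{diag}(v_g)\widetilde z_g,\label{eq:HO}\\
B_n(\gamma)=\frac1{\sqrt{nG}}\sum_gB_{ng},\qquad
B_{ng}=\frac1n\Big\{\dot z_g'v_g-\overline v_g\big(\dot z_g'\dot p_g+\tfrac12z_g'\ddot p_g\big)\Big\}.\label{eq:B}
\end{gather}
By Proposition \ref{prop:mean} and $G=O(n)$, the functions $H_n$, $\Omega_n$, and $B_n$ are bounded and Lipschitz on a ball of fixed radius around $\gamma_0$, uniformly in $n$.

\begin{assumption}\label{as:limits}
$H_n(\gamma_0)\to H_0$ and $\Omega_n(\gamma_0)\to\Omega_0$, where $H_0$ is invertible.
\end{assumption}

These limits are the matrices of LSZ. Their $H_0$ is the probability limit of $-\partial_\theta S(\theta_0)$, which equals $H_n(\gamma_0)+o_p(1)$ by \eqref{eq:jacobian} below. Their $\Omega_0$ is the limiting variance of $(nG)^{-1/2}\sum_g\widetilde z_g'(Y_g-P_{g0})$, the linear part of their term $R_1$.\footnote{We use this definition because the expanded expression in their (A.18) contains misprints, including an undefined matrix $\Sigma_{\theta\theta0}$.} They take both limits to exist, and invertibility is their Assumption A.2(iii). We do not need their Assumptions 1(iv), A.1, A.2(i), or A.2(ii).

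Write $B_{n0}=B_n(\gamma_0)$ and $V=H_0^{-1}\Omega_0(H_0^{-1})'$. Call a nonrandom sequence $\gamma_n$, with slope component $\theta_n$, \emph{admissible} if $\|\gamma_n-\gamma_0\|\to0$.

\begin{proposition}\label{prop:sequence}
Under Assumptions \ref{as:basic} and \ref{as:limits}, $V$ is positive definite. There is a closed ball $U\subset\Theta$ of positive radius, centered at $\theta_0$, such that for data generated at any admissible $\gamma_n$:
\begin{enumerate}[label=(\alph*),font=\upshape]
\item w.p.a.1, $S$ has exactly one zero in $U$, and this zero is $\widehat\theta$;
\item $\sqrt{nG}(\widehat\theta-\theta_n)-H_0^{-1}B_{n0}\dto N(0,V)$.
\end{enumerate}
\end{proposition}

The data are drawn at $\gamma_0$, and the bootstrap samples are drawn at $\widehat\gamma=(\Yb_1,\dots,\Yb_G,\widehat\theta)$. Applying the proposition to both gives the main theorem.

\begin{theorem}\label{thm:main}
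Under Assumptions \ref{as:basic} and \ref{as:limits}:
\begin{enumerate}[label=(\alph*),font=\upshape]
\item $\sqrt{nG}(\widehat\theta-\theta_0)-H_0^{-1}B_{n0}\dto N(0,V)$;
\item $\sqrt{nG}(\widehat\theta^*-\theta_0)\dto N(0,V)$;
\item for every nonrandom unit vector $a$,
\[
\sup_{x\in\mathbb R}\Big|\Pr\big(\sqrt{nG}\,a'(\widehat\theta^b-\widehat\theta)\le x\mid\text{data}\big)
-\Pr\big(\sqrt{nG}\,a'(\widehat\theta-\theta_0)\le x\big)\Big|=o_p(1),
\]
and the interval in \eqref{eq:boot} has limiting coverage $1-\alpha$.
\end{enumerate}
The same conclusions hold for any other rule of choosing an NPL root whose slope converges in probability to $\theta_0$ in the original and the bootstrap samples.
\end{theorem}

The bounded sequence $B_{n0}$ need not converge. If it has a limit $B_0$, part (a) takes the form stated by LSZ.\footnote{Suppose that covariates and networks are random and that $H_n(\gamma_0)$, $\Omega_n(\gamma_0)$, and $B_{n0}$ converge in probability to constants. The unconditional statements follow by passing to almost surely convergent subsequences and using bounded convergence.} Proposition \ref{prop:mean} also gives $\max_g|\widehat\mu_g-\mu_{g0}|\le C\|\widehat\gamma-\gamma_0\|=o_p(1)$ w.p.a.1. Hence a constraint $\mu_g\in\mathcal A$, as in their algorithm, is slack w.p.a.1 when the true effects lie uniformly in the interior of $\mathcal A$.

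\subsection{The Bias Term}

Formula \eqref{eq:B} is easy to evaluate. Drop $g$, let $D=\operatorname{diag}(v)$ and $R=(I-\bb DW)^{-1}$, and write $\langle x\rangle=n^{-1}\one'x$. Differentiating \eqref{eq:equilibrium} gives the derivatives of $P(\mu,\theta)$,
\begin{equation}\label{eq:derivatives}
P_\mu=RD\one,\qquad P_\theta=RDz,\qquad
P_{\mu\mu}=R\big(\Lambda''(\eta_i)P_{\mu,i}^2/v_i^2\big)_{i\in[n]},
\end{equation}
and the chain rule gives
\[
\dot p=\frac{P_\mu}{\langle P_\mu\rangle},\qquad
\ddot p=\frac{P_{\mu\mu}-\dot p\langle P_{\mu\mu}\rangle}{\langle P_\mu\rangle^2},\qquad
\partial_\theta p=P_\theta-\dot p\langle P_\theta\rangle,\qquad
\dot z=[W\dot p,\ 0].
\]
Since $H_n$ and $B_n$ are Lipschitz, the plug-in estimator $\widehat\theta-(nG)^{-1/2}H_n(\widehat\gamma)^{-1}B_n(\widehat\gamma)$ has the same limit law as $\widehat\theta^*$. If the peer regressor is dropped from the model, $B_{ng}$ reduces to the familiar panel logit term $-\sum_i\widetilde z_i\Lambda''(\eta_i)/\{2\sum_i\Lambda'(\eta_i)\}$.

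The bias printed in equation (A.19) of LSZ, which we denote by $B_0^{\mathrm{LSZ}}$, differs from ours. Their treatment of $R_1$ discards the second-order error of $\widehat\mu_g$ and its covariance with a sample cross derivative. Summed over groups, both are of order $\sqrt{G/n}$. The next result rules out the printed formula without relying on our calculation of the bias.

\begin{proposition}\label{prop:example}
There are two designs, both satisfying the assumptions of Theorem 1 of LSZ, that have the same distribution of $\widehat\theta$ and the same nonsymmetric $H_0$ but different values of $B_0^{\mathrm{LSZ}}$. Hence the centering $H_0^{-1}B_0^{\mathrm{LSZ}}$ fails in at least one of them.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

When each group is indexed by its average choice probability, the NPL estimates of the incidental parameters are sample means. Asymptotic normality, an explicit bias, and bootstrap validity then follow from one expansion. The exact identity $\widehat m_g=\Yb_g$ relies on the logistic link, the case treated by the theorem of LSZ. Other links would need a further argument.

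\appendix
\numberwithin{equation}{section}
\section*{\centering Appendices}

Appendix \ref{app:main} proves the results of Section \ref{sec:theory}, and Appendix \ref{app:lemmas} proves two elementary lemmas. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Let $K=[\kappa,1-\kappa]\times\operatorname{conv}\Theta$. This is a compact convex set on which the bounds of Proposition \ref{prop:mean} apply.

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Proposition \ref{prop:mean}}

Drop $g$, and let $\theta$ range over a compact set on which $|\bb|/4\le\rho<1$. The index solves
\[
\eta=\bb W\Lambda(\eta)+X\beta+\mu\one .
\]
Since $0<\Lambda'\le1/4$ and $\|W\|_\infty\le1$, the right side is a contraction of modulus $\rho$ in the maximum norm. The solution is thus unique, and $\|\eta-\mu\one\|_\infty\le C$. With $D=\operatorname{diag}\Lambda'(\eta)$ we have $\|(I-\bb WD)^{-1}\|_\infty\le1/(1-\rho)$, so $\eta$ is smooth in $(\mu,\theta)$ by the implicit function theorem.

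Apply a partial derivative $\partial^k$ of order $k\ge1$ to the equation. This expresses $(I-\bb WD)\partial^k\eta$ as a sum of a fixed number of terms. Each is formed from $\one$, columns of $X$, vectors $\Lambda^{(l)}(\eta)$, and derivatives of $\eta$ of orders $1,\dots,k-1$, by entrywise products and multiplication by $\bb$ or $W$. By induction, $\|\partial^k\eta\|_\infty\le C_k$.

The derivative $\partial\eta/\partial\mu$ is the fixed point of the contraction $h\mapsto\one+\bb WDh$. If $\bb\ge0$, this map sends $[0,\infty)^n$ into $[1,\infty)^n$. If $\bb<0$, it sends $[0,1]^n$ into $[1-\rho,1]^n$. In both cases $\partial\eta_i/\partial\mu\ge1-\rho$. Hence $M(\mu,\theta)=n^{-1}\one'\Lambda(\eta)$ satisfies
\[
\frac{\partial M}{\partial\mu}\ge(1-\rho)\min_i\Lambda'(\eta_i)>0,\qquad
\Lambda(\mu-C)\le M\le\Lambda(\mu+C).
\]
So $M(\cdot,\theta)$ maps $\mathbb R$ bijectively onto $(0,1)$, which is (a). The inverse is smooth in $(m,\theta)$ and satisfies $|\mu(m,\theta)-\Lambda^{-1}(m)|\le C$. For $m$ in a compact subset of $(0,1)$, therefore, $\mu$ and $\eta$ are bounded and $\partial M/\partial\mu\ge1/C$. Every derivative of $\mu(m,\theta)$ is a polynomial in derivatives of $M$ divided by a power of $\partial M/\partial\mu$, and so is bounded. The chain rule, with $p=\Lambda(\eta)$ and $z=[Wp,\ X]$, gives (b). \qed

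\subsection{Proof of Proposition \ref{prop:sequence}}

Let the data be generated at an admissible $\gamma_n=(m_1,\dots,m_G,\theta_n)$. Functions written without arguments are evaluated at $(m_g,\theta_n)$ and are nonrandom. Put $u_g=Y_g-p_g$ and $\ub_g=n^{-1}\one'u_g=\Yb_g-m_g$.

\begin{lemma}\label{lem:moments}
For nonrandom $w\in\mathbb R^n$, $\E(w'u_g)^4\le3n^2\|w\|_\infty^4$. In particular, $\max_g|\ub_g|=o_p(1)$.
\end{lemma}

Thus all $m_g$ and $\Yb_g$ lie in $[\kappa,1-\kappa]$ w.p.a.1. Functions of $\Yb_g$ are evaluated only on this event.

\begin{lemma}\label{lem:ulln}
Let $f_{ig}(y,m,\theta)$, $y\in\{0,1\}$, be nonrandom functions that are bounded and Lipschitz on $K$, uniformly in $i$, $g$, and $n$. Then
\[
\sup_{\theta\in\Theta}\Big|\frac1{nG}\sum_{g,i}\big\{f_{ig}(Y_{ig},\Yb_g,\theta)-\E f_{ig}(Y_{ig},m_g,\theta)\big\}\Big|=o_p(1).
\]
\end{lemma}

We use two further facts. By the Lipschitz property of \eqref{eq:HO} and \eqref{eq:B},
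\[
H_n(\gamma_n)\to H_0,\qquad\Omega_n(\gamma_n)\to\Omega_0,\qquad B_n(\gamma_n)-B_{n0}\to0 .
\]
Also, $\one'\partial_\theta p_g=0$, because $\one'p_g(m,\theta)=nm$.

\medskip\noindent\emph{Step 1: the score.}
The function $s_g(m)=z_g(m,\theta_n)'\{Y_g-p_g(m,\theta_n)\}$ has third derivative bounded by $Cn$ on $[\kappa,1-\kappa]$. Taylor's formula at $m_g$ gives
\[
s_g(\Yb_g)=\underbrace{z_g'(u_g-\ub_g\dot p_g)}_{=\,\widetilde z_g'u_g}
+\underbrace{\ub_g\dot z_g'u_g-\ub_g^2\big(\dot z_g'\dot p_g+\tfrac12z_g'\ddot p_g\big)}_{=:\,q_g}+e_g,
\]
where $\|e_g\|\le\ub_g^2\|\ddot z_g'u_g\|+Cn|\ub_g|^3$. By Lemma \ref{lem:moments}, the $L^4$ norm of $\ub_g$ is at most $Cn^{-1/2}$, and those of $\dot z_g'u_g$ and $\ddot z_g'u_g$ are at most $Cn^{1/2}$. By H\"older's inequality, $\E\|q_g\|^2\le C$, and the bound on $\|e_g\|$ has mean at most $Cn^{-1/2}$. Moreover $\E q_g=B_{ng}$, because $\E\ub_gu_g=v_g/n$ and $\E\ub_g^2=\overline v_g/n$.

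Now sum over the independent groups and divide by $\sqrt{nG}$. The $e_g$ contribute $O_p(\sqrt G/n)=o_p(1)$. The $q_g$ contribute a term with mean $B_n(\gamma_n)$ and variance $O(1/n)$. The first terms give a sum of $nG$ independent centered vectors, each bounded by $C/\sqrt{nG}$, with total covariance $\Omega_n(\gamma_n)$. The Lindeberg theorem yields
\begin{equation}\label{eq:score}
\sqrt{nG}\,S(\theta_n)-B_{n0}\dto N(0,\Omega_0).
\end{equation}

\medskip\noindent\emph{Step 2: the local root.}
The matrix $-\partial_\theta S(\theta)$ is the average of $z_{ig}\partial_\theta p_{ig}-(Y_{ig}-p_{ig})\partial_\theta z_{ig}$, evaluated at $(\Yb_g,\theta)$. Evaluated at $(m_g,\theta_n)$ instead, this average has mean $H_n(\gamma_n)$. Lemma \ref{lem:ulln} and the Lipschitz bounds give, uniformly on $\Theta$,
\begin{equation}\label{eq:jacobian}
\|\partial_\theta S(\theta)+H_n(\gamma_n)\|\le C\|\theta-\theta_n\|+o_p(1).
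\end{equation}
Take a closed ball $U\subset\Theta$ around $\theta_0$ whose radius $r>0$ satisfies $Cr\|H_0^{-1}\|\le1/4$. By \eqref{eq:jacobian}, the map $T(\theta)=\theta+H_0^{-1}S(\theta)$ has Lipschitz constant at most $1/2$ on $U$, w.p.a.1. Since $\theta_n\to\theta_0$ and $S(\theta_n)=o_p(1)$, we also have $\sup_U\|T(\theta)-\theta_0\|\le r/2+o_p(1)$.

By the contraction principle, w.p.a.1 $S$ has exactly one zero $\widetilde\theta$ in $U$, and
\[
\|\widetilde\theta-\theta_n\|\le2\|H_0^{-1}S(\theta_n)\|=O_p\big((nG)^{-1/2}\big).
\]
Integrating $\partial_\theta S$ along the segment from $\theta_n$ to $\widetilde\theta$ and using \eqref{eq:jacobian} gives $S(\theta_n)=\{H_0+o_p(1)\}(\widetilde\theta-\theta_n)$. With \eqref{eq:score}, this proves (b) for $\widetilde\theta$.

\medskip\noindent\emph{Step 3: selection.}
It remains to show $\widehat\theta=\widetilde\theta$ w.p.a.1. Let $\ell(y,\eta)=\log(1+e^\eta)-y\eta$. At a root with slope $\theta$, the average negative log pseudo likelihood is
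\[
L(\theta)=\frac1{nG}\sum_{g,i}\ell\big(Y_{ig},\eta_{ig}(\Yb_g,\theta)\big).
\]
By Lemma \ref{lem:ulln}, $L$ is uniformly within $o_p(1)$ of $\overline L(\theta)=(nG)^{-1}\sum_{g,i}\E\ell(Y_{ig},\eta_{ig}(m_g,\theta))$.

Let $\Delta$ denote the change in a function from $(m_g,\theta_n)$ to $(m_g,\theta)$. The map $x\mapsto\E\ell(Y_{ig},x)$ is stationary at $\eta_{ig}$, and its second derivative $\Lambda'(x)$ is bounded away from zero on bounded sets. Hence
\[
\overline L(\theta)-\overline L(\theta_n)\ge\frac1{CnG}\sum_{g,i}(\Delta\eta_{ig})^2 .
\]
By \eqref{eq:equilibrium}, $\Delta\eta_g-\bb W_g\Delta p_g=z_g(\theta-\theta_n)+\Delta\mu_g\one$. Multiply by $(\partial_\theta p_g)'$, which annihilates $\one$, and average:
\[
\|H_n(\gamma_n)'(\theta-\theta_n)\|
=\Big\|\frac1{nG}\sum_g(\partial_\theta p_g)'(\Delta\eta_g-\bb W_g\Delta p_g)\Big\|
\le\frac C{nG}\sum_{g,i}|\Delta\eta_{ig}| .
\]
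The inequality uses Assumption \ref{as:basic}(iii) and $|\Delta p_{ig}|\le|\Delta\eta_{ig}|$. As $H_0$ is invertible, the last two displays and the Cauchy--Schwarz inequality give $\overline L(\theta)-\overline L(\theta_n)\ge\|\theta-\theta_n\|^2/C$ for large $n$. Thus $\inf_{\Theta\setminus U}L\ge\overline L(\theta_n)+r^2/C-o_p(1)$, while $L(\widetilde\theta)=\overline L(\theta_n)+o_p(1)$. So w.p.a.1 no root outside $U$ is selected. This proves (a) and (b).

\medskip\noindent\emph{Step 4: the variance.}
Since $\one'\partial_\theta p_g=0$, we may replace $z_g$ by $\widetilde z_g$ in $H_n$. The Cauchy--Schwarz inequality and $v_{ig}\ge1/C$ then give $\|a'H_n(\gamma_n)\|^2\le Ca'\Omega_n(\gamma_n)a$ for every $a$. Letting $n\to\infty$ shows that $\Omega_0$, and hence $V$, is positive definite. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Part (a) is Proposition \ref{prop:sequence} with $\gamma_n=\gamma_0$. Together with Lemma \ref{lem:moments}, it gives $\|\widehat\gamma-\gamma_0\|=o_p(1)$. Choose constants $\delta_n\to0$ with $\|\widehat\gamma-\gamma_0\|\le\delta_n$ w.p.a.1.

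Fix a unit vector $a$, and let $F$ be the distribution function of $N(0,a'Va)$. It is continuous and strictly increasing. For $\gamma$ with slope component $\theta$, let $F_{n,\gamma}$ be the distribution function of
\[
\sqrt{nG}\,a'(\widehat\theta-\theta)-a'H_0^{-1}B_{n0}
\]
when the data are generated at $\gamma$. Weak convergence to a continuous distribution function is uniform, so Proposition \ref{prop:sequence} implies
\begin{equation}\label{eq:uniform}
\sup_{\|\gamma-\gamma_0\|\le\delta_n}\ \sup_x|F_{n,\gamma}(x)-F(x)|\to0 .
\end{equation}
Indeed, points $\gamma_n$ that come within $1/n$ of the outer supremum form an admissible sequence. The two probabilities in (c) are $F_{n,\widehat\gamma}$ and $F_{n,\gamma_0}$, both evaluated at $x-a'H_0^{-1}B_{n0}$. So \eqref{eq:uniform} proves the display in (c).

Given the data, the $J$ variables $\sqrt{nG}\,a'(\widehat\theta^b-\widehat\theta)-a'H_0^{-1}B_{n0}$ are independent draws from $F_{n,\widehat\gamma}$. Their empirical distribution function at $x$ has conditional mean $F_{n,\widehat\gamma}(x)$ and conditional variance at most $1/(4J)$. It therefore converges in probability to $F(x)$. Taking $x=F^{-1}(\tau)\pm\epsilon$ shows that, for $\tau\in(0,1)$,
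\[
\sqrt{nG}\,Q_a^*(\tau)=a'H_0^{-1}B_{n0}+F^{-1}(\tau)+o_p(1).
\]
With (a), the values $\tau=\alpha/2$ and $1-\alpha/2$ give the coverage claim. The value $\tau=1/2$, applied to each coordinate, gives $\sqrt{nG}(\widehat\theta-\widehat\theta^*)=H_0^{-1}B_{n0}+o_p(1)$, and (b) follows from (a).

Finally, Proposition \ref{prop:sequence}(a) holds uniformly over $\|\gamma-\gamma_0\|\le\delta_n$, for the same reason as \eqref{eq:uniform}. Any other consistent root lies in $U$ w.p.a.1, so it equals ours w.p.a.1 in both the original and the bootstrap sample. Using it changes $F_{n,\gamma_0}$ by $o(1)$ and $F_{n,\widehat\gamma}$ by $o_p(1)$, uniformly in $x$, and the arguments above still apply. \qed

\subsection{Proof of Proposition \ref{prop:example}}

This proof is not needed for Theorem \ref{thm:main}. Take $G=n$, with $n$ a multiple of three, and divide each group into triples. In a triple, members 1 and 2 have no friends, and member 3 has member 1 as the only friend. The scalar covariates are $(t,t+1,t)$, and the two designs are $t=0$ and $t=1$. Set $\bb_0=1$, $\beta_0=0$, and $\mu_{g0}=-2$.

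We first check the assumptions of LSZ. Within a triple, the square matrix $Z=[\one,z]$ has rows $(1,0,t)$, $(1,0,t+1)$, and $(1,\Lambda(-2),t)$, and is nonsingular. By \eqref{eq:derivatives}, the population Jacobian of one group's NPL equations is, up to sign, the nonsingular matrix $Z'RDZ/3$. Hence the true value is an isolated root, and $H_0$, a Schur complement of this matrix, is invertible.

The sample Jacobians at $(\mu,\theta)$ differ from $Z'RDZ/3$ by $O(|\mu+2|+\|\theta-\theta_0\|)$ plus entries of the form $n^{-1}w'u_g$ with $w$ bounded. The latter are $o_p(1)$ uniformly in $g$, by the moment bound in Lemma \ref{lem:moments}. So their Assumption A.1 holds when the parameter space is a small box around the truth. Their Assumptions A.2(i) and (ii) amount to the lower bound on $\partial M/\partial\mu$ in the proof of Proposition \ref{prop:mean}. The other conditions are immediate.

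Because $\beta_0=0$, the law of the choices does not depend on $t$. Neither does $p_g(m,\theta)$, since the intercept absorbs $t\beta$. As $\one'\{Y_g-p_g(\Yb_g,\theta)\}=0$, the functions $S$ and $L$ are the same in the two designs, and so are $H_0$ and the law of $\widehat\theta$. Within a triple $P_\mu=(v_1,v_2,v_3(1+v_1))'$, and direct calculation gives
\[
(H_0)_{21}=-\frac{\Lambda(-2)v_2v_3}{3\,\one'P_\mu}\ne0,\qquad (H_0)_{12}=(1+v_1)(H_0)_{21}.
\]
Thus $H_0$ is not symmetric.

In our notation, the $\beta$ component of their (A.19) is
\[
\frac{\overline v}{2\langle P_\mu\rangle^2}\cdot\frac1n\sum_iX_ik_i,\qquad
k_i=\Lambda''(\eta_i)\{1+(WP_\mu)_i\}+\Lambda'(\eta_i)(WP_{\mu\mu})_i .
\]
Only the factors $X_i$ depend on $t$. All indices are negative, so $\Lambda''(\eta_i)>0$. The matrix $R=\sum_{l\ge0}(DW)^l$ is nonnegative, so $P_\mu$ and $P_{\mu\mu}$ are nonnegative by \eqref{eq:derivatives}. Hence $k_i>0$, and this component is strictly increasing in $t$. \qed

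\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:moments}}

The $u_{ig}$ are independent, centered, and bounded by one. Hence
\[
\E(w'u_g)^4=\sum_iw_i^4\E u_{ig}^4+3\sum_{i\ne j}w_i^2w_j^2v_{ig}v_{jg}\le3n^2\|w\|_\infty^4 .
\]
With $w=\one/n$, Markov's inequality gives $\Pr(\max_g|\ub_g|>\epsilon)\le3G/(n^2\epsilon^4)\to0$. \qed

\subsection{Proof of Lemma \ref{lem:ulln}}

Replacing each $\Yb_g$ by $m_g$ changes the average by at most $C\max_g|\ub_g|=o_p(1)$. After this replacement, the average is Lipschitz in $\theta$ with constant $C$. At each $\theta$ it has mean zero and variance at most $C/(nG)$. Its maximum over a finite $\epsilon$-net of $\Theta$ is therefore $o_p(1)$, and its supremum over $\Theta$ is at most $C\epsilon+o_p(1)$. Let $\epsilon\to0$. \qed

\end{document}
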